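\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,tikz}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathsf F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Keep}{\operatorname{Keep}}

\title{Risk-Controlled Post-Processing without Held-Out Data}
\author{Claude}
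\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed decision policy has often been trained on all the labeled data available, so none remain to calibrate a risk guarantee for it. We study risk-controlled post-processing in this setting: an arbitrary learning algorithm fits a baseline, a fallible fallback and a score, and the same sample must be used to decide when to override the baseline. For finite label spaces, we give a post-processor that cross-validates along a chain of relabeled samples. Assuming only exchangeability, its violation risk is at most the budget plus the expected amount by which the fallback's own leave-one-out risk exceeds the budget. No stability of the learner is needed. For zero--one loss the guarantee is two-sided, and the risk equals the rounded budget whenever the leave-one-out risks of the two policies bracket it. Under regularity conditions, if cross-validation and the fitted risks are consistent, agreement with the deployed baseline converges to the population optimum. We also determine the computational price of validity for rules that choose between the two policies. Relabeling training points is necessary, and the number of cross-validation passes undergoes a phase transition: it is bounded on one side of an explicit boundary and polynomial in the inverse accuracy on the other. Our algorithm attains the optimal exponent.
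\end{abstract}

\section{Introduction}\label{sec:intro}

Once a decision policy has been approved and put to use, its owners may prefer correcting it on a few cases to replacing it. \citet{joshi2026} formalize this as \emph{risk-controlled post-processing}: agree with a baseline policy as often as possible, while keeping the probability of a large loss below a budget $\ep$. Their method ranks contexts by a fitted score and hands the highest-ranked ones to a fallback policy. They prove exact risk control and near-optimal agreement when the fallback can never incur a large loss, and an excess risk of $O(\log n/n)$ under a drift condition when it can.

These guarantees need a calibration sample that was not used to fit the baseline, the fallback or the score. In most of conformal inference this is a small cost, since one can set some data aside and retrain. Here retraining changes the problem. The objective is agreement with \emph{the model that is deployed}, and a retrained model can differ from it on many contexts even when the two are equally accurate \citep{fard2016}. If the deployed model has already seen all the data, there is nothing to hold out. Nor can we first test whether the learner meets the budget: at this sample size, the power of any assumption-free black-box test is at most a constant multiple of its level \citep{luo2024}.

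For prediction sets, full conformal prediction removes the need for held-out data \citep{vovk2005}. It tries every value of the unknown label and returns a set large enough for all of them. A decision is a single action, and there may be no action that is conservative for every label. Switching to the fallback protects against one label while creating a violation under another.

This paper shows that held-out data are nevertheless unnecessary. The idea is to pair each point at which a switch would prevent a violation with a point at which a switch would cause one (Figure~\ref{fig:pairing}). If paired points receive the same decision, their effects on the number of violations cancel. To decide at the test point, we therefore impute a label for which the switch would help, find the test point's partner, and ask what the algorithm would have done had \emph{the partner} been the test point. Answering requires imputing the partner's label, and so on. This recursion controls risk for every learner. When cross-validation is accurate, it stops quickly and reproduces the ideal threshold rule.

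\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,y=1.3cm,pt/.style={circle,draw,thick,minimum size=7mm}]
\node[anchor=east] at (0.3,1) {helped by a switch};
\node[anchor=east] at (0.3,0) {allowance, then harmed};
\foreach \r in {1,...,7} \node[pt,fill=blue!8] (u\r) at (\r,1) {\r};
\foreach \r in {1,2} \node[draw,thick,minimum size=6mm,fill=gray!15] (d\r) at (\r,0) {};
\foreach \r/\q in {3/1,4/2,5/3} \node[pt,fill=orange!15] (d\r) at (\r,0) {\q};
\foreach \r in {1,...,5} \draw[thick] (u\r)--(d\r);
\node at (1.5,1.6) {free};
\node at (4,1.6) {paired};
\node at (6.5,1.6) {refused};
\end{tikzpicture}
\caption{The pairing in one labeled sample, with points numbered by increasing score. The squares are the violations that the budget allows beyond those of the fallback. A free point may keep the baseline, a paired point may keep it only if its partner does, and a refused point must switch.}
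\label{fig:pairing}
\end{figure}

\paragraph{Contributions.}
\begin{itemize}
\item We give a post-processor (Algorithm~\ref{alg:chain}) with a finite-sample risk guarantee for every exchangeable distribution and every learner, although all fitted objects use the entire sample (Theorem~\ref{thm:valid}). For zero--one loss, a matching lower bound on the risk also holds.
\item We bound its loss of agreement relative to the population optimum (Theorem~\ref{thm:opt}). When labels are noisy, consistency of ordinary cross-validation on the \emph{true} labels is enough, with no stability condition (Corollary~\ref{cor:consistent}).
\item We prove a lower bound for every black-box rule that chooses between the baseline and the fallback (Theorem~\ref{thm:lower}). Relabeling training points cannot be avoided, and our algorithm's cost is optimal up to a logarithmic factor on both sides of a phase transition (Corollary~\ref{cor:phase}).
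\end{itemize}

\paragraph{Organization.}
After reviewing earlier work in Section~\ref{sec:related}, we set up the problem in Section~\ref{sec:problem}. The algorithm and all main results are in Section~\ref{sec:algorithm}, and Section~\ref{sec:discussion} lists their limitations. The appendices hold auxiliary lemmas and proofs.

\section{Related Work}\label{sec:related}

Conformal risk control \citep{angelopoulos2024crc} treats monotone losses and a fixed model. Methods that reuse the training data include full conformal prediction \citep{vovk2005}, the jackknife+ \citep{barber2021}, and their risk-control counterparts \citep{angelopoulos2024note,cohen2024}. They rely on a conservative direction, such as enlarging a set, that is absent here. For non-monotone losses, \citet{angelopoulos2026}, \citet{prinster2026} and \citet{joshi2026} bound the excess risk through stability, and \citet{aldirawi2026} through uniform convergence on a grid. Stability of a black-box learner cannot in general be checked from the available data \citep{kim2023}. We know of no earlier method that handles both a non-monotone loss and an arbitrary learner fitted on the calibration data without losing a constant amount of efficiency.

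Two earlier ideas are close to our construction. The one-inclusion graph algorithm of \citet{haussler1994} distributes leave-one-out errors among all labelings of a sample by orienting a graph, and our chains resemble the augmenting paths used to compute such orientations. \citet{bai2026} improve a valid risk controller by repeatedly redistributing unused budget over hypothetical augmented samples. They hold the fitted model fixed and study admissibility. Our recursion refits the model, and follows only one partner for each imputed label, which is what makes its cost small and analyzable.

The lower bound uses the black-box model of \citet{kim2023} and \citet{luo2024}, with fits accessed through their predictions. Its proof uses the familiar device of sampling from a large random finite population \citep{barber2020}, and hides a branch of a search tree in the spirit of \citet{kearns2002}. The post-processing problem, the plug-in score, and the ordering of signed loss differences by score come from \citet{joshi2026}.

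\section{Problem Formulation and Population Benchmark}\label{sec:problem}

\subsection{Problem formulation}

Let $\X$ be a standard Borel space, and let the label space $\Y$ and the action space $\A$ be finite, with $|\Y|\ge2$. Given a loss $\ell$ and a cutoff $c$, write $V(a,y):=\one\{\ell(a,y)\ge c\}$ for the \emph{violation indicator}. Put $N:=n+1$. The observations $Z_i=(X_i,Y_i)$, $i\in[N]$, are exchangeable, and all are seen except the test label $Y_N$. All maps are assumed measurable.

A \emph{learner} $\F$ takes a training set $S$, a context $x$ and a random seed $\xi$. It returns
\[
\F(S,x,\xi)=(a^0,a^s,t)\in\A\times\A\times[0,1],
\]
the baseline action, fallback action and score at $x$ after training on $S$. Any of the three may ignore $S$. We take the law of the output to be invariant to the order of $S$.\footnote{This loses no generality. Shuffle the data before each refit; by exchangeability, the deployed fit already saw them in a uniformly random order.} The \emph{deployed} output is $(A^0,A^s,T):=\F(Z_{1:n},X_N,\xi)$, with $\xi$ independent of the data. A post-processor chooses an action $\hat A$, and may call $\F$ while doing so. Its \emph{risk} is $\E V(\hat A,Y_N)$ and its \emph{agreement} is $\P(\hat A=A^0)$. We want high agreement with risk at most $\ep$. The risks of $A^0$ and $A^s$ are denoted $p_0$ and $p_s$.

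A label $y$ is \emph{exposed} by the output $(a^0,a^s,t)$ if $V(a^0,y)=1$ and $V(a^s,y)=0$. If no label is exposed, a switch cannot help, and we reset $a^s:=a^0$. This can only remove violations of the fallback. Let $b\ge1$ bound the number of labels exposed by any output. For zero--one loss, $V(a,y)=\one\{a\ne y\}$, only $y=a^s$ can be exposed, so $b=1$ however many classes there are.

\subsection{Population benchmark}

Suppose in this subsection that the data are i.i.d. Let $J^*$ be the supremum of the agreement over all actions with risk at most $\ep$ that are chosen without seeing $Y_N$, but with full knowledge of the distribution. This class includes the population oracle of \citet[Theorem~3.1]{joshi2026} applied to the deployed baseline.

With $W:=V(A^0,Y_N)-V(A^s,Y_N)$, define for $t\in\mathbb R$
\[
U(t):=\P(W=1,\ T\le t),\qquad D(t):=\P(W=-1,\ T\le t).
\]
The \emph{threshold rule} $A^{(t)}$ plays $A^0$ if $T\le t$ and $A^s$ otherwise. Its risk is
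\[
R(t):=p_s+U(t)-D(t).
\]
Let $g(a,x):=\E[V(a,Y)\mid X=x]$. We call the learner \emph{plug-in} if it fits an estimate $\hat g\in[0,1]$ of $g$, takes $A^s$ to minimize $\hat g(\cdot,X_N)$ with ties resolved in favor of $A^0$, and sets $T=\hat g(A^0,X_N)-\hat g(A^s,X_N)$. The baseline remains arbitrary. Write $e_n:=\E\max_a|\hat g(a,X_N)-g(a,X_N)|$.

\begin{proposition}[The ideal threshold]\label{prop:threshold}
For a plug-in learner, if $\tau>0$ and $R(\tau)=\ep$, then $J^*-\P(A^{(\tau)}=A^0)\le 2e_n/\tau$.
\end{proposition}

This is a standard Lagrangian bound, proved in Appendix~\ref{pf:threshold}. The difficulty is that $\tau$ depends on the unknown out-of-sample behavior of the learner.

\section{Finite-Sample Post-Processing Algorithm}\label{sec:algorithm}

Fix the contexts $X_{1:N}$. For a \emph{labeling} $v\in\Y^N$, a \emph{cross-validation pass} computes the $N$ entries
\begin{equation}\label{eq:table}
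\bigl(A_i^0(v),A_i^s(v),T_i(v)\bigr):=\F\bigl(\{(X_j,v_j)\}_{j\ne i},\,X_i,\,\xi_{i,v_{-i}}\bigr),\qquad i\in[N].
\end{equation}
There is one independent seed for each pair $(i,v_{-i})$, and $\xi_{N,Y_{1:n}}$ is the deployed seed. Each seed also carries an independent uniform variable that breaks ties between scores. The essential property of \eqref{eq:table} is that \emph{entry $i$ does not depend on $v_i$}.

Let $n_0(v):=\sum_iV(A_i^0(v),v_i)$ and $n_s(v):=\sum_iV(A_i^s(v),v_i)$. Call $i$ \emph{helped} if only the baseline violates at $i$, and \emph{harmed} if only the fallback does. Denote these sets by $\U(v)$ and $\D(v)$, and rank each by increasing score. Set
\[
k:=\lfloor N\ep\rfloor,\qquad B(v):=k-n_s(v).
\]
We call $B(v)$ the \emph{allowance}; it may be negative. For the helped index of rank $r$, put $q:=r-B(v)$. That index is
\begin{itemize}
\item \emph{free} if $q\le0$;
\item \emph{paired} with the harmed index of rank $q$ if $1\le q\le|\D(v)|$;
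\item \emph{refused} if $q>|\D(v)|$.
\end{itemize}
Write $v^{i\to y}$ for $v$ with its $i$th label replaced by $y$. If entry $i$ exposes $y$, then $i$ is helped in $v^{i\to y}$, so Algorithm~\ref{alg:chain} is well defined.

\begin{algorithm}[t]
\caption{Post-processing by chained cross-validation}\label{alg:chain}
\begin{algorithmic}[1]
\State {\bfseries Input:} data $Z_{1:n}$, context $X_N$, learner $\F$, deployed output, budget $\ep$, depth $H$
\Function{Keep}{$v,i,h$}\Comment{never reads $v_i$}
\State {\bfseries if} $h=0$ {\bfseries then return} $0$
\For{each label $y$ exposed by entry $i$ of $v$}
\State $w\gets v^{i\to y}$; run a cross-validation pass on $w$
\State {\bfseries if} $i$ is refused in $w$ {\bfseries then return} $0$
\State {\bfseries if} $i$ is paired with $j$ in $w$ and \Call{Keep}{$w,j,h-1$} $=0$ {\bfseries then return} $0$
\EndFor
\State \Return $1$
\EndFunction
\State \Return $\hat A:=A^0$ if \Call{Keep}{$(Y_1,\dots,Y_n,\cdot),N,H$} $=1$, and $\hat A:=A^s$ otherwise
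\end{algorithmic}
\end{algorithm}

Write $\Keep_h(v,i)$ for the value of the function. By induction, it is non-decreasing in $h$. We allow $H=\infty$, meaning the limit in $h$. The limit satisfies the same recursion, and is computed in finite time by returning $0$ whenever a call repeats the pair $(i,v_{-i})$ of one of its ancestors. When $b=1$ the calls form a single chain.

\subsection{Risk control guarantee for an arbitrary learner}

Let $Y:=Y_{1:N}$ be the true labeling. Let $\hat p_0:=n_0(Y)/N$ and $\hat p_s:=n_s(Y)/N$ be the leave-one-out risks of the baseline and the fallback. Their means are $p_0$ and $p_s$.

\begin{theorem}[Risk control without held-out data]\label{thm:valid}
Let $Z_1,\dots,Z_N$ be exchangeable. For every learner and every depth $1\le H\le\infty$, Algorithm~\ref{alg:chain} satisfies
\begin{equation}\label{eq:upper}
\P\bigl(\ell(\hat A,Y_N)\ge c\bigr)\le\E\max\{k/N,\hat p_s\}\le\ep+\E(\hat p_s-\ep)_+ .
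\end{equation}
If $b=1$ and $H=\infty$, it also satisfies
\begin{equation}\label{eq:lower}
\P\bigl(\ell(\hat A,Y_N)\ge c\bigr)\ge\E\min\{k/N,\hat p_0\}.
\end{equation}
In that case the risk differs from $k/N$ by at most the probability that $\hat p_s\le k/N\le\hat p_0$ fails.

Finally, for any $b$, $H$ and $\kappa\ge0$, if the allowance $B(v)$ is replaced by the constant $\lfloor N\kappa\rfloor$, then the risk is at most $p_s+\kappa$.
\end{theorem}

Appendix~\ref{pf:valid} gives the proof. Some requirement on the fallback is unavoidable, since otherwise both available actions could always violate. The theorem requires nothing of the baseline or the score. Three cases are worth recording.
\begin{enumerate}
\item If the fallback never violates, the risk is at most $\ep$. No index is harmed, the recursion stops at once, and we recover a full conformal procedure.
\item If the data are i.i.d.\ and the fallback is a fixed policy of risk at most $\ep-\kappa$, such as a larger pretrained model, then the risk is at most $\ep+e^{-2N\kappa^2}$ by Hoeffding's inequality.
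\item If the fallback is learned and a bound $p_s\le\bar p\le\ep$ is known, the constant allowance with $\kappa=\ep-\bar p$ gives risk at most $\ep$.
\end{enumerate}

\begin{remark}[Fewer refits; other losses]\label{rem:subsample}
One can run the algorithm on $m$ randomly chosen training points and the test point, keeping the other $n-m$ points in every fit. Conditionally on those points, Theorem~\ref{thm:valid} applies with $N=m+1$, and a pass needs only $m+1$ fits. The proof also allows $V$ to depend on the context. Appending an independent uniform cutoff to each context therefore gives control of $\E\,\ell(\hat A,Y_N)$ for any loss with values in $[0,1]$.
\end{remark}

When the fitted objects do come from separate data, the recursion has a closed form. Recall the bumped empirical risk of \citet{joshi2026}: $N\hat R_n^+(t)$ is one plus the number of violations among $Z_{1:n}$ when the baseline is used at scores below $t$ and the fallback elsewhere.

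\begin{proposition}[The held-out case]\label{prop:split}
Suppose that the learner's output depends only on $x$, that the $N$ scores are distinct, and that $H\ge N$. Then $\hat A=A^0$ if $\hat R_n^+(T)\le\ep$, and $\hat A=A^s$ otherwise.
\end{proposition}

The proof is in Appendix~\ref{pf:split}. The algorithm of \citet{joshi2026} asks whether $T$ lies below the largest feasible threshold. In this special case, ours asks whether $T$ is itself feasible.

\subsection{Near-optimality of the finite-sample policy}

We now take the data to be i.i.d.\ and compare $\hat A$ with the ideal threshold rule. The conditions below affect agreement and cost only; Theorem~\ref{thm:valid} holds whether or not they do.

\begin{assumption}[Regular crossing]\label{ass:cross}
The functions $U$ and $D$ are continuous, and $R(\tau)=\ep$ for some $\tau\in(0,1)$. There are $\rho\in(0,1)$ and $L\ge1$ such that, for all $t$ and all $x>0$,
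\[
|D(t)-D(\tau)|\le\rho\,|U(t)-U(\tau)|,\qquad
\P\bigl(A^0\ne A^s,\ |U(T)-U(\tau)|\le x\bigr)\le Lx .
\]
\end{assumption}

The constant $\rho$ bounds the odds that a switch harms rather than helps, over score intervals with an endpoint at $\tau$. The assumption follows from the drift condition of \citet{joshi2026}; see Lemma~\ref{lem:drift}.

Let $\hat U_v(t):=|\{i\in\U(v):T_i(v)\le t\}|/N$, and define $\hat D_v$ in the same way from $\D(v)$. A labeling $v$ is \emph{$\gamma$-accurate} if
\[
\max\Bigl\{|n_s(v)/N-p_s|,\ \sup_t|\hat U_v(t)-U(t)|,\ \sup_t|\hat D_v(t)-D(t)|\Bigr\}\le\gamma .
\]
The \emph{recursion tree} consists of the calls that Algorithm~\ref{alg:chain} would make with no depth limit and no early returns. The root has level $1$, and a labeling has the level of the call that cross-validates it. Let $\delta_h(\gamma)$ be the probability that some labeling of level at most $h$ is not $\gamma$-accurate, with $\delta_0:=0$. Let $Q$ be the number of passes that the algorithm performs.

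\begin{theorem}[Agreement and cost]\label{thm:opt}
Suppose that the data are i.i.d.\ and Assumption~\ref{ass:cross} holds. Fix $\gamma>0$ and an integer $1\le h\le H$, and set $\omega:=(3\gamma+1/N)/(1-\rho)$. Then
\begin{align}
\P(\hat A\ne A^{(\tau)})&\le L(\omega+\rho^h)+\delta_h(\gamma),\label{eq:disagree}\\
\E Q&\le\sum_{m=0}^{H-1}b^{m+1}\bigl\{L(\omega+\rho^m)+\delta_m(\gamma)\bigr\}.\label{eq:cost}
\end{align}
For a plug-in learner, it follows that
\begin{equation}\label{eq:regret}
J^*-\P(\hat A=A^0)\le 2e_n/\tau+L(\omega+\rho^h)+\delta_h(\gamma).
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{pf:opt}. The mechanism is that $\tau$ repels the chain. Each step multiplies the distance $|U(t)-U(\tau)|$ of the current score $t$ by at least $1/\rho$, up to an error of order $\gamma$. A chain that starts below $\tau$ soon reaches a free point, and one that starts above soon reaches a refused point.

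The term $\delta_h$ involves labelings that the algorithm has altered adaptively, on which an unstable learner might behave badly. Because the pairing is injective, this adaptivity costs only a factor that does not depend on $n$. Let $\delta(\gamma)$ be the probability that the true labeling $Y$ is not $\gamma$-accurate.

\begin{proposition}[Only the true labels matter]\label{prop:measure}
If the data are i.i.d.\ and $\P(Y_1=y\mid X_1)\ge\eta>0$ almost surely for all $y\in\Y$, then $\delta_h(\gamma)\le2\eta^{-h}\delta(\gamma)$ for every learner.
\end{proposition}

See Appendix~\ref{pf:measure} for the proof. We say that \emph{cross-validation is consistent} if $\delta(\gamma)\to0$ as $n\to\infty$ for each $\gamma>0$. For $\Gamma\ge1$, we call a learner \emph{$\Gamma$-stable in mean} if replacing one of the $N$ labeled points changes the averages over seeds of $n_s$, $N\hat U(t)$ and $N\hat D(t)$ by at most $\Gamma$, for each $t$. For example, if replacing a training point moves the law of the output by at most $\beta$ in total variation, then we may take $\Gamma=1+n\beta$. Neither property requires two runs of the learner to make similar predictions.

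\begin{corollary}[Asymptotic optimality]\label{cor:consistent}
Consider plug-in learners and i.i.d.\ data that satisfy Assumption~\ref{ass:cross} for each $n$, with $\rho$ and $L$ fixed and $\tau$ bounded away from zero.
\begin{enumerate}
\item If Proposition~\ref{prop:measure} applies with a fixed $\eta$, cross-validation is consistent, $e_n\to0$ and $H\to\infty$, then $J^*-\P(\hat A=A^0)\le o(1)$.
\item If the learner is $\Gamma$-stable in mean and $H\ge\log N/\log(1/\rho)$, then, with no condition on label noise, $J^*-\P(\hat A=A^0)\le O(e_n+\Gamma\log n/\sqrt n)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{pf:consistent}. For bounded $\Gamma$, the calibration term is within a logarithmic factor of the $n^{-1/2}$ term that \citet{joshi2026} obtain using both held-out data and a fallback that never violates.

\subsection{The computational price of validity}

Full conformal prediction alters only the test label. Algorithm~\ref{alg:chain} also alters training labels, and the bound \eqref{eq:cost} grows like $(b\rho)^H$ when $b\rho>1$. We now show that both features are necessary.

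A \emph{switching rule} sees $Z_{1:n}$, $X_N$ and the deployed output. It then makes a finite number $Q$ of adaptive, possibly randomized queries, and plays $A^0$ or $A^s$. A query is any finite list of labeled points, and the answer is the learner's leave-one-out output at each point of the list. In particular, one query can simulate training on an arbitrary set and predicting at an arbitrary context. The rule has no other access to the learner.

Fix $b\ge1$ and $0<d<\ep<u$ with $u+d<1$. Take $\X=[0,1]$, $\Y=\{0,*\}\cup[b]$, $\A=\{\mathsf a,\mathsf s\}$, and
\[
V(\mathsf a,y)=\one\{y\in[b]\},\qquad V(\mathsf s,y)=\one\{y=0\}.
\]
A switching rule is \emph{$\zeta$-valid} if its risk is at most $\ep+\zeta$ for every deterministic learner whose fallback is always $\mathsf s$, and every i.i.d.\ law under which $\mathsf s$ has risk at most $(d+\ep)/2$. By Theorem~\ref{thm:valid}, our algorithm is $\zeta$-valid with $\zeta=e^{-N(\ep-d)^2/2}$.

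In the \emph{reference problem}, the context is uniform. Independently, the label is $0$ with probability $d$, each element of $[b]$ with probability $u/b$, and $*$ otherwise. The learner ignores its data and returns $(\mathsf a,\mathsf s,x)$. Here $U(t)=ut$ and $D(t)=dt$ on $[0,1]$, and every rule with agreement $J$ has risk $d+(u-d)J$. So Assumption~\ref{ass:cross} holds with
\[
\rho=d/u,\qquad L=2/u,\qquad \tau=J^*=\frac{\ep-d}{u-d}.
\]

\begin{theorem}[Black-box lower bound]\label{thm:lower}
For any $n$, let a $\zeta$-valid switching rule have agreement $J$ and make $Q$ queries on the reference problem. Then, for every integer $h\ge1$,
\begin{equation}\label{eq:query}
J^*-J\ge J^*\rho^h-(h+1)\,b^{-h}\,\E Q-\frac{\zeta}{u-d}.
\end{equation}
If no query alters the labels of more than $m$ training points, then, regardless of $Q$,
\begin{equation}\label{eq:relabel}
J^*-J\ge J^*\rho^{m+2}-\frac{\zeta}{u-d}.
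\end{equation}
\end{theorem}

The proof appears in Appendix~\ref{pf:lower}. The case $m=0$ covers cross-validation, the bootstrap, and imputation of the test label, in any combination. No switching rule built from these alone can be both asymptotically valid and asymptotically optimal. For instance, running the algorithm of \citet{joshi2026} on leave-one-out outputs gives $J\to J^*$ on the reference problem, so its worst-case excess risk is at least $(\ep-d)\rho^2-o(1)$.

Let $Q^*(\alpha)$ be the infimum of $\limsup_n\E Q$ on the reference problem, over sequences of $o(1)$-valid switching rules with $\limsup_n(J^*-J)\le\alpha$.

\begin{corollary}[Phase transition at $b\rho=1$]\label{cor:phase}
As $\alpha\downarrow0$, the cost $Q^*(\alpha)$ is bounded if $b\rho<1$, and is $O(\log(1/\alpha))$ if $b\rho=1$. If $b\rho>1$, there are constants $C_1,C_2>0$ such that
\[
\frac{C_1\,\alpha^{-\chi}}{\log(1/\alpha)}\le Q^*(\alpha)\le C_2\,\alpha^{-\chi},
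\qquad \chi:=\frac{\log(b\rho)}{\log(1/\rho)} .
\]
Algorithm~\ref{alg:chain} attains all three upper bounds. It also achieves $\limsup_n\P(\hat A\ne A^{(\tau)})\le\alpha$ at these costs on every problem that satisfies Assumption~\ref{ass:cross} and the hypothesis of Proposition~\ref{prop:measure} with fixed constants, and on which cross-validation is consistent.
\end{corollary}

Appendix~\ref{pf:phase} contains the calculation. Zero--one loss has $b=1$, so it always lies on the bounded side of the transition.

\section{Discussion}\label{sec:discussion}

A policy trained on all available data can be brought within a risk budget using those same data, even when the fallback makes mistakes and the learner is unstable. Accuracy of cross-validation determines how much agreement is preserved, but plays no role in the risk bound beyond the term for the fallback itself.

The results have four limitations. As in full conformal prediction, the guarantee averages over the training sample. The label space must be finite, and refits are needed at each test context; Remark~\ref{rem:subsample} reduces their number, but we have not evaluated the method empirically. The two-sided bound uses unlimited depth, for which we have no polynomial worst-case running time. Finally, the lower bound concerns rules that play one of the two deployed actions. A rule allowed to serve a retrained model can avoid it by splitting the data, provided that retraining barely changes the predictions. The optimal cost of such rules for general learners is open.

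\appendix

\section{Additional theoretical components}

The following three lemmas are proved in Appendix~\ref{pf:lemmas}.

\begin{lemma}[Symmetry]\label{lem:sym}
Suppose that the data are exchangeable. Let $f_1,\dots,f_N$ be bounded functions of the data and of the entries \eqref{eq:table} of all labelings, including their tie-breakers. If $(f_i)$ is equivariant under permutations of $[N]$, then $\E f_N=\E[N^{-1}\sum_if_i]$.
\end{lemma}

\begin{lemma}[Drift implies a regular crossing]\label{lem:drift}
Suppose that $p_s<\ep<p_0$, that $T$ has no atoms on the event $\{A^0\ne A^s\}$, and that $\E[W\mid T]\ge c_WT^\beta$ almost surely on $\{T>0\}$, for some $c_W>0$ and $\beta\ge0$. Then Assumption~\ref{ass:cross} holds.
\end{lemma}

\begin{lemma}[Escape from the threshold]\label{lem:escape}
In the setting of Theorem~\ref{thm:opt}, suppose that $A^0\ne A^s$, that $|U(T)-U(\tau)|>\omega+\rho^h$, and that all labelings of level at most $h$ are $\gamma$-accurate. Then the recursion tree has no call of level $h+1$, and $\hat A=A^{(\tau)}$.
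\end{lemma}

\section{Proofs}

\subsection{Proofs of the auxiliary lemmas}\label{pf:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The seeds $\xi_{i,v_{-i}}$, including the deployed one, form an i.i.d.\ array independent of the data. Given the data, the entries indexed by distinct pairs $(i,v_{-i})$ are therefore independent. The law of each depends only on $X_i$ and the multiset $\{(X_j,v_j)\}_{j\ne i}$. Permuting $[N]$ in the data and in the entries at once thus preserves their joint law, so all $f_i$ have the same mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Since $W\ne0$ implies $A^0\ne A^s$, the functions $U$ and $D$ are continuous and vanish at $0$. As $R(0)=p_s$ and $R(1)=p_0$, some $\tau\in(0,1)$ has $R(\tau)=\ep$, and $U(\tau)\ge\ep-p_s>0$. Choose $t_1\in(0,\tau)$ with $U(t_1)=U(\tau)/2$, and put $\lambda:=\min\{1,c_Wt_1^\beta\}$.

Regard $U$ and $D$ as measures. Every interval $I$ has $U(I)\ge D(I)$, and every interval $I\subseteq(t_1,1]$ has
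\[
U(I)-D(I)=\E[W\one\{T\in I\}]\ge\lambda\,\P(T\in I)\ge\lambda\,U(I).
\]
An interval with an endpoint at $\tau$ has at least half of its $U$-mass in $(t_1,1]$. This gives the first inequality of the assumption with $\rho=1-\lambda/2$. If $x<U(\tau)/2$, then $\{t\in[0,1]:|U(t)-U(\tau)|\le x\}$ is an interval in $(t_1,1]$ of $U$-mass at most $2x$, so it contains $T$ with probability at most $2x/\lambda$. Hence $L=2/\min\{\lambda,U(\tau)\}$ works for all $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Put $G(t):=U(t)-U(\tau)$. The score of a call $(v,i)$ is $t=T_i(v)$, and it is unchanged when $v_i$ is altered. Let $w=v^{i\to y}$ be a $\gamma$-accurate labeling examined by this call. Let $r$ be the rank of $i$ in $\U(w)$, and let $q=r-B(w)$.

We have $\hat U_w(t-)\le r/N\le\hat U_w(t)$, so continuity of $U$ gives $|r/N-U(t)|\le\gamma$. Using $q=r+n_s(w)-k$ and $\ep=p_s+U(\tau)-D(\tau)$, we obtain
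\begin{equation}\label{eq:q}
|q/N-D(\tau)-G(t)|\le2\gamma+1/N .
\end{equation}
If $G(t)<-\omega$, then $q/N<D(\tau)-\gamma\le|\D(w)|/N$, so $i$ is not refused. If $G(t)>\omega$, then $q>0$, so $i$ is not free.

Suppose that $|G(t)|>\omega$ and that $i$ is paired with an index of score $t'$. As before, $|q/N-D(t')|\le\gamma$. Together with \eqref{eq:q}, this yields
\[
|D(t')-D(\tau)-G(t)|\le(1-\rho)\omega .
\]
So $D(t')-D(\tau)$ has the sign of $G(t)$, and $t'$ lies on the same side of $\tau$ as $t$. By Assumption~\ref{ass:cross}, $\rho|G(t')|\ge|G(t)|-(1-\rho)\omega$, that is,
\[
|G(t')|-\omega\ge\rho^{-1}\bigl(|G(t)|-\omega\bigr).
\]
At the root, $|G|-\omega>\rho^h$. A call of level $h+1$ would have $|G|>1$, which is impossible. The tree is therefore finite, and the depth limit is never reached.

If $G(T)<0$, then $T<\tau$ and no refusal occurs in the tree, so the root returns $1$. If $G(T)>0$, then $T>\tau$ and no examined index is free. The two actions differ at the root and at every harmed index, so by our convention every call has an exposed label. The finite tree must then contain a refusal, and the root returns $0$. In both cases $\hat A=A^{(\tau)}$.
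\end{proof}

\subsection{Proof of the ideal threshold bound}\label{pf:threshold}

\begin{proof}
The action $A^{(\tau)}$ minimizes $a\mapsto\tau\one\{a\ne A^0\}+\hat g(a,X_N)$. For any action $A$ chosen without seeing $Y_N$, the risk is $\E g(A,X_N)$, which is within $e_n$ of $\E\hat g(A,X_N)$. If $A$ has risk at most $\ep$, then
\[
\tau\,\P(A^{(\tau)}\ne A^0)+\ep-e_n\le\tau\,\P(A\ne A^0)+\ep+e_n .
\]
Rearrange and take the supremum over $A$.
\end{proof}

\subsection{Proof of the risk control theorem}\label{pf:valid}

\begin{proof}
Fix the contexts, the seeds and a labeling $v$. Write $K_i:=\Keep_H(v,i)$, and drop $v$ from the notation. Let $E(v)$ be the number of violations when each index $i$ plays $A_i^0$ if $K_i=1$ and $A_i^s$ otherwise. Then
\begin{equation}\label{eq:count}
E(v)=n_s+\sum_{i\in\U}K_i-\sum_{j\in\D}K_j .
\end{equation}
Since $\Keep_H(Y,N)$ does not depend on $Y_N$, it is the value that the algorithm computes. By Lemma~\ref{lem:sym}, the risk is $\E[E(Y)]/N$. It remains to bound $E(v)$ for each $v$.

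\emph{Upper bound.} If $i\in\U$, then $v_i$ is exposed by entry $i$, so $v$ itself is among the labelings that the call $(v,i)$ must check. Hence $K_i=0$ if $i$ is refused in $v$. If $i$ is paired with $j$ in $v$, monotonicity in the depth gives
\[
K_i\le\Keep_{H-1}(v,j)\le K_j .
\]
Distinct helped indices have distinct partners, and at most $\max\{B,0\}$ of them are free. So \eqref{eq:count} gives
\[
E(v)\le n_s+\max\{B,0\}=\max\{k,n_s\},
\]
which proves \eqref{eq:upper}. With the constant allowance, the same argument gives $E(v)\le n_s+N\kappa$, and $\E[n_s(Y)]=Np_s$ by Lemma~\ref{lem:sym}.

\emph{Lower bound.} Let $b=1$ and $H=\infty$. For $i\in\U$, the only exposed label is $v_i$. Thus $K_i=1$ if $i$ is free, and $K_i=K_j$ if $i$ is paired with $j$. Suppose that $f$ helped indices are free and $m$ are paired. The paired terms in \eqref{eq:count} cancel, and $|\D|-m$ harmed indices remain, so
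\[
E(v)\ge n_s+f+m-|\D| .
\]
The free and paired indices are those of rank at most $B+|\D|$. Hence $f+m\ge\min\{|\U|,B+|\D|\}$. Since $n_s+|\U|-|\D|=n_0$ and $n_s+B=k$, we conclude that $E(v)\ge\min\{n_0,k\}$. This proves \eqref{eq:lower}. In particular, $E(v)=k$ whenever $n_s\le k\le n_0$.
\end{proof}

\subsection{Proof of the closed form in the held-out case}\label{pf:split}

\begin{proof}
We may assume $A^0\ne A^s$. The entries do not depend on the labeling. Define
\[
M(v,i):=1-k+\sum_{l:\,T_l<T_i}V(A_l^0,v_l)+\sum_{l:\,T_l>T_i}V(A_l^s,v_l),
\]
which does not depend on $v_i$. The condition $\hat R_n^+(T)\le\ep$ is equivalent to $M(Y,N)\le0$.

Let $i$ be helped in $w$, with rank $r$ and $q=r-B(w)$. If $d_i$ harmed indices have scores below $T_i$, then
\[
M(w,i)=1-k+n_s(w)+(r-1)-d_i=q-d_i.
\]
If $i$ is paired with $j$, and $u_j$ helped indices have scores below $T_j$, then
\[
M(w,j)=1-k+(n_s(w)-1)+u_j-(q-1)=u_j+1-r.
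\]
Suppose $M(w,i)\le0$. Then $q\le d_i$, so $i$ is free or has a partner with $T_j<T_i$. In the latter case $u_j\le r-1$, and $M(w,j)\le0$. Suppose instead $M(w,i)>0$. Then $q>d_i$, so $i$ is refused or has a partner with $T_j>T_i$. In the latter case $u_j\ge r$, and $M(w,j)>0$.

Scores are thus strictly monotone along each branch, so there are at most $N$ levels. If $M(Y,N)\le0$, every branch ends at a free index. Otherwise every branch ends in a refusal.
\end{proof}

\subsection{Proof of the agreement and cost bounds}\label{pf:opt}

\begin{proof}
If $A^0=A^s$, then $\hat A=A^{(\tau)}$ and no pass is made. By Assumption~\ref{ass:cross}, the probability that $A^0\ne A^s$ and another hypothesis of Lemma~\ref{lem:escape} fails is at most $L(\omega+\rho^h)+\delta_h(\gamma)$. This proves \eqref{eq:disagree}. Combining it with Proposition~\ref{prop:threshold} gives \eqref{eq:regret}.

The same argument shows that the tree has a call of level $m+1$ with probability at most $L(\omega+\rho^m)+\delta_m(\gamma)$. For $m=0$ this holds because $L\ge1$. There are at most $b^{m+1}$ passes at level $m+1$, and summing over $m<H$ proves \eqref{eq:cost}.
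\end{proof}

\subsection{Proof of the change-of-measure bound}\label{pf:measure}

\begin{proof}
Condition on the contexts and all seeds. The labeling $Y$ then has a product law $\mu=\prod_i\mu_i$ with $\mu_i(y)\ge\eta$. For any $f\ge0$ and any $i$,
\begin{equation}\label{eq:relabel-measure}
\sum_v\mu(v)\sum_{y\in\Y}f(v^{i\to y})=\sum_w\frac{\mu(w)}{\mu_i(w_i)}f(w)\le\eta^{-1}\sum_w\mu(w)f(w).
\end{equation}
Let $C_m(v,i)$ count, with multiplicity, the inaccurate labelings of level $m$ in the recursion tree rooted at $(v,i)$. Put $c_m:=N^{-1}\sum_i\sum_v\mu(v)C_m(v,i)$. By \eqref{eq:relabel-measure}, $c_1\le\eta^{-1}\mu(\text{inaccurate})$.

Let $j(w,i)$ denote the partner of a paired index $i$ in $w$. Then $C_{m+1}(v,i)$ is the sum of $C_m(w,j(w,i))$ over those $w=v^{i\to y}$ in which $i$ is a paired helped index. By \eqref{eq:relabel-measure} and the injectivity of $i\mapsto j(w,i)$,
\[
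c_{m+1}\le\frac1{\eta N}\sum_w\mu(w)\sum_{i\in\U(w)\text{ paired}}C_m\bigl(w,j(w,i)\bigr)\le\frac{c_m}{\eta}.
\]
Lemma~\ref{lem:sym} now gives $\E C_m(Y,N)=\E c_m\le\eta^{-m}\delta(\gamma)$. Sum over $m\le h$, apply Markov's inequality, and use $\eta\le1/2$.
\end{proof}

\subsection{Proof of asymptotic optimality}\label{pf:consistent}

\begin{proof}
For the first part, fix $h$ and $\gamma$ in \eqref{eq:regret}. Proposition~\ref{prop:measure} gives $\delta_h(\gamma)\to0$. Let $n\to\infty$, and then let $\gamma\downarrow0$ and $h\to\infty$.

For the second part, take $h=\lceil\log N/\log(1/\rho)\rceil$, so that $\rho^h\le1/N$. Choose a grid of $O(N)$ points from $-1$ to $1$ such that $U$ and $D$ increase by at most $1/N$ between neighbors. Let $\phi(v)$ be $n_s(v)/N$, or one of $\hat U_v(t)$ and $\hat D_v(t)$ at a grid point. Let $\bar\phi(v)$ be its average over seeds. By Lemma~\ref{lem:sym}, $\E\bar\phi(Y)$ is $p_s$, $U(t)$ or $D(t)$, respectively.

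We use the bounded differences inequality \citep{mcdiarmid1989}: if a function of $N$ independent variables changes by at most $\Gamma/N$ when one is replaced, it deviates from its mean by more than $x$ with probability at most $2\exp(-2Nx^2/\Gamma^2)$. Thus
\[
|\bar\phi(Y)-\E\bar\phi(Y)|\le\Gamma\sqrt{\log N/N}
\]
outside an event of probability $2N^{-2}$. At most $(N|\Y|)^h$ labelings $v$ lie within Hamming distance $h$ of $Y$, and each has $|\bar\phi(v)-\bar\phi(Y)|\le h\Gamma/N$. Given the data, $\phi(v)$ is an average of $N$ independent indicators. By the same inequality, outside an event of probability $2N^{-2}$, all these labelings satisfy
\[
|\phi(v)-\bar\phi(v)|\le\sqrt{(h+2)\log(N|\Y|)/(2N)} .
\]
Take a union bound over $\phi$, and use monotonicity between grid points. Every labeling of level at most $h$ is within distance $h$ of $Y$. Hence $\delta_h(\gamma)=O(1/N)$ for some $\gamma=O(\Gamma\log N/\sqrt N)$, and \eqref{eq:regret} completes the proof.
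\end{proof}

\subsection{Proof of the black-box lower bound}\label{pf:lower}

\begin{proof}
We define a sequence of experiments, show that validity links each to the next, and then compare a distant one with the reference problem.

\emph{(a) The experiments.} Draw $Z_{1:n}$ and $X_N$ as in the reference problem, and let $n_+:=|\{i\le n:Y_i\in[b]\}|$. Give each context $X_i$ a \emph{key} $\sigma_i\in[b]$. If $i\le n$ and $Y_i\in[b]$, set $\sigma_i=Y_i$. All other keys, including $\sigma_N$, are independent and uniform; call them \emph{hidden}. For $j\ge0$, an input $(S,x)$ to the learner is a \emph{$j$-trigger} if
\begin{enumerate}
\item the contexts of $S$, together with $x$, are $X_1,\dots,X_N$, each occurring once;
\item every label of $S$ that lies in $[b]$ equals the key of its context;
\item at least $n_++j$ labels of $S$ lie in $[b]$.
\end{enumerate}
In experiment $j$, the answer is $(\mathsf s,\mathsf s,x)$ on $j$-triggers and $(\mathsf a,\mathsf s,x)$ on all other inputs. Let $\theta_j$ be the probability that the rule plays $\mathsf a$. The deployed input $(Z_{1:n},X_N)$ is a $0$-trigger, so $\theta_0=0$.

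\emph{(b) Validity links neighboring experiments.} We claim that, for every $j\ge0$,
\begin{equation}\label{eq:link}
u\,\theta_{j+1}+d\,(1-\theta_j)\le\ep+\zeta .
\end{equation}
Draw a population of $M$ independent labeled points from the reference law. Give each a key, equal to its label if that lies in $[b]$, and independent uniform otherwise. Let $P_M$ be the uniform distribution on the population. Define a learner $\F_j$ that returns $(\mathsf s,\mathsf s,x)$ if all of the following hold, and $(\mathsf a,\mathsf s,x)$ otherwise:
\begin{itemize}
\item the contexts of $S$, together with $x$, are those of $N$ distinct members of the population, each occurring once;
\item every label of $S$ in $[b]$ equals the key of its context;
\item the number of labels of $S$ in $[b]$ is at least $j$ plus the number of those $N$ members whose true label lies in $[b]$.
\end{itemize}
For each realization of the population, $\F_j$ is a deterministic, symmetric learner with fallback $\mathsf s$. The risk of $\mathsf s$ under $P_M$ is at most $(d+\ep)/2$ with probability tending to one as $M\to\infty$. So the risk of the rule under $(P_M,\F_j)$, averaged over the population, is at most $\ep+\zeta+o(1)$.

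We now compute this average. With probability at least $1-N^2/M$, the $N$ draws from $P_M$ select distinct members. Given this event, they are i.i.d.\ from the reference law, and the other $M-N$ contexts are independent of them and uniform. Run the rule against the version of $\F_j$ whose population is reduced to the $N$ selected members. This run queries at most countably many contexts, and is independent of the other members. Almost surely it queries none of them, and so coincides with the run against $\F_j$.

Given $Y_N\in[b]$, the count required in the last condition is $n_++j+1$. The key of $X_N$ is $Y_N$, which is uniform on $[b]$ and independent of $(Z_{1:n},X_N)$ and the other keys. The rule is therefore in experiment $j+1$, and it violates if it plays $\mathsf a$. Given $Y_N=0$, the required count is $n_++j$. The rule is in experiment $j$, and it violates if it plays $\mathsf s$. Given $Y_N=*$, it cannot violate. Letting $M\to\infty$ proves \eqref{eq:link}.

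Thus $\theta_{j+1}\le(\ep-d+\zeta)/u+\rho\,\theta_j$. Starting from $\theta_0=0$, we get
\begin{equation}\label{eq:theta}
\theta_h\le\frac{\ep-d+\zeta}{u-d}\,(1-\rho^h)\le J^*(1-\rho^h)+\frac{\zeta}{u-d}.
\end{equation}

\emph{(c) Comparison with the reference problem.} For $h\ge1$, the deployed input is not an $h$-trigger. Use the same data and internal randomness in the reference problem and in experiment $h$. The two runs coincide unless some query of the reference run contains an $h$-trigger among its leave-one-out inputs. If this has probability $\pi_h$, then $J\le\theta_h+\pi_h$.

Such a query must be a labeling of $X_1,\dots,X_N$. Call an index a \emph{guess} if its key is hidden and the query gives it a label in $[b]$. Only $n_+$ indices have keys that are not hidden. A trigger therefore requires at least $h$ correct guesses, and allows at most one incorrect guess, at the index left out. The reference run is independent of the hidden keys, so we may condition on it. A query with exactly $h$ guesses succeeds with probability at most $b^{-h}$. For a query with more, at least $h$ of the first $h+1$ guesses must be correct, which has probability at most $(h+1)b^{-h}$. Hence $\pi_h\le(h+1)b^{-h}\,\E Q$. With \eqref{eq:theta}, this proves \eqref{eq:query}.

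A guess at a training point alters its label. If no query alters more than $m$ training labels, no query has more than $m+1$ guesses. Then $\pi_{m+2}=0$, which proves \eqref{eq:relabel}.
\end{proof}

\subsection{Proof of the phase transition}\label{pf:phase}

\begin{proof}
For the upper bounds, run Algorithm~\ref{alg:chain} with $H=\lceil\log(L/\alpha)/\log(1/\rho)\rceil$. Apply Theorem~\ref{thm:opt} and Proposition~\ref{prop:measure}, letting $n\to\infty$ and then $\gamma\downarrow0$. This gives
\[
\limsup_n\P(\hat A\ne A^{(\tau)})\le L\rho^H\le\alpha,
\qquad
\limsup_n\E Q\le bL\sum_{m=0}^{H-1}(b\rho)^m .
\]
The sum is bounded if $b\rho<1$, equals $H$ if $b\rho=1$, and is $O(\alpha^{-\chi})$ if $b\rho>1$. In the reference problem all labels have positive probability, cross-validation is consistent by the Glivenko--Cantelli theorem, and $A^{(\tau)}$ has agreement $J^*$. So these bounds apply to $Q^*(\alpha)$.

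For the lower bound, let $\alpha\le J^*\rho/2$, and let $h\ge1$ be the largest integer with $J^*\rho^h\ge2\alpha$. By \eqref{eq:query}, every admissible sequence of rules has $\limsup_n\E Q\ge\alpha b^h/(h+1)$. Since $\rho^{h+1}<2\alpha/J^*$ and $b=\rho^{-(\chi+1)}$, we have $b^{h+1}\ge(J^*/(2\alpha))^{\chi+1}$. Also $h=O(\log(1/\alpha))$. Therefore $Q^*(\alpha)\ge C_1\alpha^{-\chi}/\log(1/\alpha)$.
\end{proof}

\end{document}
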